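# Sharp One-Sided Safeguards for the Scaling Parameter of a Nonmonotone Modified BFGS Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The N-MBFGS algorithm of Amini, Bahrami and Amiri multiplies the last term of the Li–Fukushima update by a parameter $\tau_k$ selected at each iteration. We determine how small this parameter may be allowed to become. Let $\{l_k\}\subset(0,1]$ be nonincreasing. The requirement $l_k\le\tau_k\le1$ for all large $k$ guarantees $\liminf\|g_k\|=0$, in every dimension and for every function with a Lipschitz gradient and a bounded level set, if and only if $\sum l_k^{3/4}=\infty$. Necessity is shown by a nonconvex example in $\mathbb R^{18}$, with suitably chosen scaling parameters and initial matrix. For $1\le\tau_k\le u_k$ with $\{u_k\}$ nondecreasing, the exact condition is $\sum1/u_k=\infty$. In this case the failure is produced by Yuan's formula for $\tau_k$.

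2020 *Mathematics Subject Classification.* 90C30; 90C53

*Keywords.* Unconstrained optimization, BFGS method, Scaled secant equation, Nonmonotone line search, Counterexample

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable and need not be convex. A line search method for (1) takes steps $s_k=x_{k+1}-x_k=\alpha_kd_k$. We write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. In the BFGS method, $d_k=-B_k^{-1}g_k$, and a rank-two correction of $B_k$ enforces the secant equation $B_{k+1}s_k=y_k$.

Powell [12] proved that the BFGS method with Wolfe steps converges on convex functions. It can fail without convexity, as the examples of Dai [7], Mascarenhas [11] and Diao [8] show. Li and Fukushima [10] obtained convergence for nonconvex functions by adding a multiple of $s_k$ to $y_k$.

A second modification multiplies the right-hand side of the secant equation by a scalar $\tau_k$. Biggs [4] and Yuan [15] computed this scalar from function values. Other scaled updates were studied by Cheng and Li [6], Al-Baali and Khalfan [1] and Andrei [3]. When $\tau_k$ stays in a compact subset of $(0,\infty)$, the self-correction theorem of Byrd and Nocedal [5] applies just as it does without scaling.

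The line search can also be relaxed. Grippo, Lampariello and Lucidi [9] compare a trial value with the largest of several earlier values, and Zhang and Hager [16] use a weighted average. Amini, Bahrami and Amiri [2] combined the Zhang–Hager rule with both modifications of the secant equation. Their algorithm, N-MBFGS, leaves the selection of $\tau_k>0$ to the user. They use $\tau_k=0.1$ in their experiments and also recommend Yuan's formula. Their proof that $\liminf\|g_k\|=0$ rests on [5], so it covers parameters bounded away from zero and infinity.

In this paper we find how far either bound can be relaxed. Let $l_k\le\tau_k\le u_k$ for all large $k$, with $\{l_k\}$ nonincreasing and $\{u_k\}$ nondecreasing. Under the assumptions of [2] on $f$, we prove the following.

- If $u_k\equiv1$, then $\liminf\|g_k\|=0$ is guaranteed in all dimensions exactly when $\sum l_k^{3/4}=\infty$. For $l_k=(k+1)^{-a}$, this means $a\le4/3$.
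- If $l_k\equiv1$, it is guaranteed exactly when $\sum1/u_k=\infty$. Moreover, Yuan's formula without a safeguard can cause failure even though all its values are positive.
- The schedule $\tau_k=(k+1)^{-a}$ itself is safe for $0\le a\le2$. Hence, for $4/3<a\le2$, moving the parameters closer to their classical value $1$ can destroy convergence.

The first statement is the main result. Its sufficiency part uses a gradient-dependent variant of the trace–determinant function of [5]. For necessity we follow the strategy of [11], which builds the iterates first and obtains the function from Whitney's extension theorem. The examples in [7, 8, 11] concern the unmodified update, whereas ours must overcome the Li–Fukushima shift and uses cycles of unbounded length. The condition in the second statement parallels a known condition on model Hessians in trust-region methods [14].

Section 2 states the algorithm, and Section 3 proves the sufficient conditions. Section 4 contains the examples, and Section 5 concludes.

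## 2. The Nonmonotone Modified BFGS Algorithm with Variable Scaling

Fix $\bar C,\mu>0$, $\sigma,\rho\in(0,1)$ and weights $\eta_k\in[0,\eta_{\max}]$, where $\eta_{\max}<1$. The update of [2] uses

$$y_k^*=y_k+t_ks_k,\qquad t_k=\bar C\|g_k\|^\mu+\max\Big\{-\frac{s_k^Ty_k}{\|s_k\|^2},0\Big\},\tag{2}$$

and is given by

$$B_{k+1}=\tilde B_k+\tau_k\frac{y_k^*y_k^{*T}}{s_k^Ty_k^*},\qquad \tilde B_k=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}.\tag{3}$$

A steplength is acceptable if

$$f(x_k+\alpha_kd_k)\le C_k+\sigma\alpha_kg_k^Td_k,\tag{4}$$

where $C_0=f_0$, $Q_0=1$ and

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=(\eta_kQ_kC_k+f_{k+1})/Q_{k+1}.\tag{5}$$

The case $\eta_k\equiv0$ is the Armijo rule. Yuan's formula, recommended in [2, Remark 2.1], is

$$\tau_k=\frac{2(f_k-f_{k+1}+s_k^Tg_{k+1})}{s_k^Ty_k}.\tag{6}$$

**Algorithm N-MBFGS** (with stopping tolerance zero)

**Step 0.** Take $x_0$ and a symmetric positive definite $B_0$. Put $k=0$.

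**Step 1.** Stop if $g_k=0$. Otherwise put $d_k=-B_k^{-1}g_k$.

**Step 2.** Let $\alpha_k$ be the first of $1,\rho,\rho^2,\dots$ that satisfies (4), and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3.** Select $\tau_k>0$, apply (2), (3) and (5), increase $k$ and return to Step 1.

**Remark 2.1.** We write $B[z]=z^TBz$ and $\delta_k=-g_k^Ts_k$. Since $s_k^Ty_k^*\ge\bar C\|g_k\|^\mu\|s_k\|^2$, every $B_k$ is positive definite and $\delta_k>0$. Moreover,

$$\tilde B_k=B_k-\frac{\alpha_k}{\delta_k}g_kg_k^T,\qquad \tilde B_k[z]=\min_{\gamma\in\mathbb R}B_k[z-\gamma s_k].\tag{7}$$

## 3. Convergence Analysis

We consider infinite runs under the following assumptions. The first two are those of [2].

**(H1)** The set $L(x_0)=\{x:f(x)\le f(x_0)\}$ is bounded.

**(H2)** The gradient of $f$ is Lipschitz continuous on a neighborhood of $L(x_0)$.

**(H3)** For all large $k$, $l_k\le\tau_k\le u_k$, where $\{l_k\}\subset(0,1]$ is nonincreasing and $\{u_k\}\subset[1,\infty)$ is nondecreasing.

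In this section we may suppose that H3 holds for all $k$, after multiplying $l_k$ and $u_k$ by constants. The notation $a\lesssim b$ means $a\le Kb$ with $K$ independent of $k$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

**Lemma 3.1** (cf. [2, 16]). *Under H1, we have $f_k\le C_k$, $x_k\in L(x_0)$ and $\sum\delta_k<\infty$.*

*Proof.* By (5), $C_{k+1}$ is a convex combination of $C_k$ and $f_{k+1}$. The weight of $f_{k+1}$ is $1/Q_{k+1}\ge1-\eta_{\max}$. Hence (4) gives
$$f_{k+1}\le C_{k+1}\le C_k-\sigma(1-\eta_{\max})\delta_k.$$
The claims follow because $f$ is bounded below on $L(x_0)$. ∎

Our aim is to contradict

$$\inf_k\|g_k\|>0.\tag{8}$$

Under H1, H2 and (8), formula (2) gives constants $m,M>0$ such that

$$t_i\ge m,\qquad s_i^Ty_i^*\ge m\|s_i\|^2,\qquad\|y_i^*\|\le M\|s_i\|\tag{9}$$

for every $i$. The next lemma involves neither $f$ nor the line search, so it can also be used in Section 4.

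**Lemma 3.2.** *Suppose that $s_i=-\alpha_iB_i^{-1}g_i\neq0$, $\alpha_i>0$, and that (2), (3) and (9) hold for $i<k$. Then*

$$B_k\succeq(2+M/m)^{-2}b_kI,\qquad b_k=\min\Big\{\lambda_{\min}(B_0),\ \frac{m^2}{M}\min_{i<k}\tau_i\Big\}.$$

*Proof.* We first show by induction that $B_i[v]\ge b_i\|v\|^2$ whenever $v\perp g_i$. This is clear for $i=0$. Write an arbitrary vector as $z=v+\gamma s_i$ with $v\perp g_i$. Since $v^TB_is_i=0$,

$$B_{i+1}[z]=B_i[v]+\tau_i\frac{(z^Ty_i^*)^2}{s_i^Ty_i^*}\ge b_{i+1}\Big(\|v\|^2+\frac{(z^Ty_i^*)^2}{m^2\|s_i\|^2}\Big).\tag{10}$$

Let $z\perp g_{i+1}$, so that $z^Ty_i^*=\gamma\delta_i+t_iz^Ts_i$. If $\gamma z^Ts_i\le0$, then $\|v\|\ge\|z\|$. Otherwise $|z^Ty_i^*|\ge m|z^Ts_i|$, while $\|v\|^2\ge\|z\|^2-(z^Ts_i)^2/\|s_i\|^2$. In both cases (10) completes the induction.

For arbitrary $z$, the identity $\gamma s_i^Ty_i^*=(z-v)^Ty_i^*$ gives
$$\|z\|\le(1+M/m)\|v\|+\frac{|z^Ty_i^*|}{m\|s_i\|}.$$
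Together with (10), this proves the lemma. ∎

Define
$$T_k=\frac{\alpha_k\|g_k\|^2}{\delta_k},\qquad c_k=\frac{\delta_k}{\|g_k\|\|s_k\|}.$$
Thus $T_k=\operatorname{tr}(B_k-\tilde B_k)$, and $c_k$ is the cosine of the angle between $s_k$ and $-g_k$.

**Lemma 3.3.** *Under H1–H3 and (8),*

$$T_kc_k^2\gtrsim l_k,\qquad\delta_k\gtrsim\min\{c_k^2,1/T_k\}\gtrsim l_k/T_k.\tag{11}$$

*Proof.* Since $T_kc_k^2=B_k[s_k]/\|s_k\|^2$, the first bound follows from Lemma 3.2. It implies the last one, because $l_k\le1$.

If $\alpha_k=1$, then $\delta_k=\|g_k\|^2/T_k$. If $\alpha_k<1$, the step $s_k/\rho$ was rejected, so
$$f(x_k+s_k/\rho)>f_k-\sigma\delta_k/\rho.$$
Choose $r_0>0$ such that H2 holds within distance $r_0$ of the compact set $L(x_0)$. If $\|s_k\|\le\rho r_0$, Taylor's inequality gives $\|s_k\|^2\gtrsim\delta_k$, and hence $\|s_k\|\gtrsim c_k$. The latter bound is trivial if $\|s_k\|>\rho r_0$. Therefore $\delta_k\gtrsim c_k^2$. ∎

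For bounded $\tau_k$, taking traces in (3) shows only that the averages of $T_k$ are bounded. The next lemma gives more.

**Lemma 3.4.** *Under H1–H3 and (8), let $\omega_k=\min\{(l_k/u_k)^{1/2},1/u_k\}$. Then $\sum\omega_kT_k/u_k<\infty$.*

*Proof.* Put $\Gamma=M^2/(m\log(1+m/2))$ and $R_k=I+2\Gamma g_kg_k^T/\|g_k\|^2$. For $B\succeq0$, define
$$\Phi_k(B)=\operatorname{tr}B-\Gamma\log\det(R_k+B)+\Gamma_0,$$
where the constant $\Gamma_0$ makes all these functions nonnegative. We pass from $\Phi_k(B_k/u_k)$ to $\Phi_{k+1}(B_{k+1}/u_{k+1})$ in four moves.

First, replace $B_k$ by $\tilde B_k$. The trace decreases by $T_k/u_k$. The log-determinant decreases by at most
$$\frac{T_k}{u_k}\,\frac{g_k^TR_k^{-1}g_k}{\|g_k\|^2}\le\frac{T_k}{2\Gamma u_k}.$$
So the value decreases by at least $T_k/(2u_k)$.

Second, add the last term of (3). The trace increases by at most $(\tau_k/u_k)M^2/m$. Since $\tilde B_ks_k=0$, the Cauchy–Schwarz inequality gives
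$$y_k^{*T}(R_k+\tilde B_k/u_k)^{-1}y_k^*\ge\frac{(s_k^Ty_k^*)^2}{(1+2\Gamma c_k^2)\|s_k\|^2}.$$
If $2\Gamma c_k^2\le1$, the log-determinant therefore increases by at least
$$\log\Big(1+\frac{m\tau_k}{2u_k}\Big)\ge\frac{\tau_k}{u_k}\log(1+m/2),$$
and the value does not increase. Otherwise the value increases by at most $M^2/m\lesssim c_k^2$.

Third, replace $R_k$ by $R_{k+1}$. This changes the value by $O(\|s_k\|)$, because $\|R_{k+1}-R_k\|\lesssim\|s_k\|$ and $\log\det$ is Lipschitz on matrices $\succeq I$.

Fourth, replace $u_k$ by $u_{k+1}$. The value increases by at most $n\Gamma\log(u_{k+1}/u_k)$.

Write $V_k=\omega_k\Phi_k(B_k/u_k)$. Since $\omega_{k+1}\le\min\{\omega_k,1/u_{k+1}\}$, there is a constant $K$ such that

$$V_{k+1}\le V_k-\frac{\omega_kT_k}{2u_k}+K\omega_k(\|s_k\|+c_k^2)+n\Gamma\Big(\frac1{u_k}-\frac1{u_{k+1}}\Big).\tag{12}$$

Let $D$ be an upper bound for $\|s_k\|+c_k^2$. If $T_k\ge4KDu_k$, the term containing $K$ is at most $\omega_kT_k/(4u_k)$. Otherwise (11) gives $c_k\gtrsim\omega_k$, so $\omega_k\|s_k\|\lesssim\delta_k$. In that case (11) also gives
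$$\omega_kc_k^2\le\min\{c_k^2,1/u_k\}\lesssim\delta_k.$$
Summing (12) and using Lemma 3.1 finishes the proof. ∎

**Theorem 3.5.** *Let H1 and H2 hold. Then $\liminf\|g_k\|=0$ in each of the following cases.*

*(i) H3 holds and*

$$\sum_k\min\Big\{\Big(\frac{l_k}{u_k}\Big)^{3/4},\ \frac{l_k^{1/2}}{u_k}\Big\}=\infty.\tag{13}$$

*(ii) The sequence $\{\tau_k\}$ is nonincreasing and $\sum\tau_k^{1/2}=\infty$.*

*Proof.* Suppose that (8) holds. The general term of (13) equals
$$\Big(\frac{l_k\omega_k}{u_k}\Big)^{1/2}\le\frac{l_k}{T_k}+\frac{\omega_kT_k}{u_k}.$$
The right-hand side is summable by Lemmas 3.1, 3.3 and 3.4. This proves (i).

In case (ii), apply Lemma 3.3 with $l_k=\min\{1,\tau_k\}$ and constant $u_k$. It gives $\sum\tau_k/T_k<\infty$. For large $k$ we then have
$$\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k-T_k+\tau_kM^2/m\le\operatorname{tr}B_k-T_k/2.$$
Thus $\sum T_k<\infty$, and $\tau_k^{1/2}\le T_k+\tau_k/T_k$ is summable, a contradiction. ∎

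## 4. Examples of Nonconvergence

The examples work for every choice of $\bar C,\mu,\sigma,\rho$ and $\{\eta_k\}$ allowed in Section 2. Both rely on the following interpolation lemma.

**Lemma 4.1.** *Let $(x_k,f_k,g_k)$ be a bounded sequence such that, for all $k,k'$,*

$$\|g_{k'}-g_k\|\le K\|x_{k'}-x_k\|,\qquad|f_{k'}-f_k-g_k^T(x_{k'}-x_k)|\le K\|x_{k'}-x_k\|^2.\tag{14}$$

*Let $\Omega$ be the closure of $\{x_k\}$. There is a constant $K'$ with the following property. For every $P>0$, some coercive function $f$ with globally Lipschitz gradient satisfies $f(x_k)=f_k$, $\nabla f(x_k)=g_k$ and*

$$f(x)\ge f_k+g_k^T(x-x_k)-K'\|x-x_k\|^2+P\operatorname{dist}(x,\Omega)^2\tag{15}$$

*for all $x$ and $k$.*

*Proof.* The data extend to $\Omega$ by continuity. By Whitney's theorem [13, Ch. VI, Theorem 4], bounded data satisfying (14) on a closed set are the values and gradients of a bounded function $F$ with Lipschitz gradient.

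By [13, Ch. VI, Theorem 2], there is a function $\varrho\asymp\operatorname{dist}(\cdot,\Omega)$, smooth off $\Omega$, whose derivatives of order $j$ are $O(\varrho^{1-j})$. Thus $\varrho^2$ has gradient $O(\varrho)$ everywhere and a bounded Hessian off $\Omega$. Its gradient is therefore Lipschitz and vanishes on $\Omega$. Add a sufficiently large multiple of $\varrho^2$ to $F$. ∎

We begin with the upper safeguard, which is the easier case.

**Theorem 4.2.** *Let $u_k\ge1$ and $\sum1/u_k<\infty$. For every $B_0>0$ there is a coercive $f:\mathbb R\to\mathbb R$ with Lipschitz derivative on which Algorithm N-MBFGS, with $x_0=0$ and formula (6), has $\tau_k=u_k$ for all $k$ and converges to a nonstationary point.*

*Proof.* Start with $f_0=0$ and $g_0=-1$, and define
$$s_k=-\frac{g_k}{B_k},\qquad y_k=\frac{(1-\sigma)\min\{1,s_k\}}{2^{k+2}u_k},\qquad f_{k+1}=f_k+s_kg_{k+1}-\frac{u_ks_ky_k}{2}.$$
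Then (6) equals $u_k$, and $-1\le g_k\le-1/2$. By (3), $B_{k+1}\ge2^{-\mu}\bar Cu_k$, so $\sum s_k<\infty$.

The remainder $f_{k+1}-f_k-g_ks_k=s_ky_k(1-u_k/2)$ is at most $(1-\sigma)\delta_k$. Hence every unit step satisfies (4). The remainder is also at most $s_k^2$ in absolute value, and $0<y_k\le s_k$. Since the iterates increase, summation gives (14) with $K=2$. Apply Lemma 4.1. ∎

We now turn to the lower safeguard. Let $\{l_k\}\subset(0,1]$ be nonincreasing with $\sum l_k^{3/4}<\infty$.

The run will consist of cycles. In each cycle, one iteration has $\tau_k=1$ and the others have a small value $\tau_k=\varepsilon$. The exceptional iteration creates a large eigenvalue of $B_k$. The next cycle turns the gradient towards its eigenvector and then uses this eigenvalue to keep many steps almost orthogonal to the gradient. A cycle has at least $\varepsilon^{-1/4}$ iterations and lowers $f$ by $O(\varepsilon^{1/2})$, which explains the exponent $3/4$.

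**Constants.** We may take $\bar C=1$. Indeed, an example $(f,x_0,B_0)$ for this value yields the example $(f(\bar C\,\cdot)/\bar C,\ x_0/\bar C,\ \bar CB_0)$ in general.

Put $\nu=1-\rho/12$, and fix an integer $N\ge40$ with $4^{1/N}\eta_{\max}<1$. We will choose $\kappa>0$ small and then $\varepsilon_0>0$ small. Until the end of Lemma 4.3 we use these conventions:

- Constants in $O$, $\lesssim$ and $\asymp$ depend only on $\mu,\rho,N$.
- Constants in $O_\kappa$ may also depend on $\kappa$.
- The symbol $o$ refers to $\varepsilon_0\to0$ with $\kappa$ fixed, uniformly in all indices.

Replace $l_k$ by $\min\{l_k,\varepsilon_0\}$, which changes finitely many terms. Define
$$k_0=0,\qquad k_{i+1}=k_i+\lceil\varepsilon_i^{-1/4}\rceil,\qquad\varepsilon_{i+1}=\max\{\nu\varepsilon_i,l_{k_{i+1}}\}.$$
Then $l_{k_i}\le\varepsilon_i$ and $\nu\varepsilon_i\le\varepsilon_{i+1}\le\varepsilon_i$. Considering the two cases in the maximum gives
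$$\varepsilon_{i+1}^{1/2}\le\nu^{1/2}\varepsilon_i^{1/2}+\nu^{-3/4}\sum_{k_i\le k<k_{i+1}}l_k^{3/4}.$$
Hence $\Sigma=\sum_i\varepsilon_i^{1/2}$ is finite.

To keep different cycles apart, split the binary digits of $\Sigma^{-1}\sum_{j<i}\varepsilon_j^{1/2}$ into blocks $D_1,D_2,\ldots\in\{0,1\}^{10}$. Put $\xi_i=\sum_r3^{-r}D_r\in\mathbb R^{10}$. If two expansions first differ in block $r$, the numbers differ by at most $2^{-10(r-1)}$ and the vectors by at least $3^{-r}/2$. Since $3^6<2^{10}$,

$$\sum_{i\le j<i'}\varepsilon_j^{1/2}\le6^6\,\Sigma\,\|\xi_{i'}-\xi_i\|^6\qquad(i<i').\tag{16}$$

**The cycles.** Write $x_k=(p_k,w_k)$ and $g_k=(a_k,z_k)$ in $\mathbb R^2\times\mathbb R^{16}$. Completing the square gives

$$B_k[(p,w)]=G_k[p-A_kw]+S_k[w],\tag{17}$$

where $G_k$ is the leading $2\times2$ block and $S_k$ is its Schur complement. Thus $S_k[w]=\min_pB_k[(p,w)]$, and the minimizer is $A_kw$. Start with $p_0=0$ and $B_0=\operatorname{diag}(I_2,\varepsilon_0I_{16})$.

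In cycle $i=0,1,\dots$, write $\varepsilon=\varepsilon_i$. Let $(e,e')$ be the standard basis of $\mathbb R^2$, taken in reverse order when $i$ is odd, and put
$$\theta_j=4(-1/4)^j,\qquad q_j=e+\theta_je'.$$
Choose integers $J<J'$ with
$$\tfrac14\varepsilon^{1/6}<2^{-J}\le\varepsilon^{1/6},\qquad\kappa^{-1}\varepsilon^{3/8}\le2^{-J'}<2\kappa^{-1}\varepsilon^{3/8}.$$
Two consecutive values of $J$ qualify. Take one for which $\theta_Je'^Tp\ge0$ at the first iterate of the cycle.

Each iteration has a *level* $j$ and a *scale* $h_k=2^{-j}$. The cycle has three stages.

*Stage 1* runs through the levels $0,\dots,J$. At level $j$, take $a_k=q_j$ and write, uniquely,

$$G_k=Z_kee^T+X_kq_jq_j^T+Y_kq_{j+1}q_{j+1}^T.\tag{18}$$

If $k$ is the first iteration of the level with $X_k\le10^{-4}h_k^{2/3}$, then $k+N$ is its last iteration.

*Stage 2* is a single *special* iteration at level $J$, with $a_k=q_J$ and $\tau_k=1$. Its steplength is the integer power of $\rho$ for which $\rho h_k<\|s_k\|\le h_k$.

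*Stage 3* runs through the levels $J,J+1,\dots,J',J'-1,\dots,0$, with $a_k=q_J$ throughout. Each level has $N$ iterations, except that level $J'$ has $N+\lceil\varepsilon^{-1/4}\rceil$.

The iterations of Stages 1 and 3 are called *ordinary*. For them, $\tau_k=\varepsilon$ and $\alpha_k$ is the largest power of $\rho$ not exceeding $\kappa\varepsilon^{1/2}h_k^{4/3}$.

**The path.** Let $v_0,\dots,v_{15}$ be the standard basis of $\mathbb R^{16}$, and put $v_{j+16}=-v_j$. Let
$$W=\Big\{w\in\mathbb R^{16}:\sum_{r=1}^{16}r^jw^{(r)}=0\ \text{ for }j=0,1,2\Big\}.$$
By Vandermonde's determinant, $\dim W=13$ and every nonzero vector in $W$ has at least four nonzero entries.

Let $\pi(k)$ be the number of ordinary iterations before $k$. Let $\chi_k$ be the sum of the scales of those among them that belong to the current cycle. In cycle $i$, prescribe

$$w_k=h_kv_{\pi(k)}+U(a_k,\chi_k,\xi_i),\tag{19}$$

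where $U:\mathbb R^{13}\to W$ is a fixed linear bijection. We take $\|U\|$ so small, depending on $\kappa$, that the last term changes by at most $h_k/200$ from $k$ to $k+1$. At the end of a cycle this requires $\chi_k=O_\kappa(1)$, which will be derived from the earlier iterations of that cycle.

Put $\Delta w_k=w_{k+1}-w_k$. It vanishes at special iterations and has norm between $h_k/2$ and $3h_k$ at ordinary ones. It remains to choose $z_k$ so that

$$z_k=-A_k^Ta_k-S_k\Delta w_k/\alpha_k.\tag{20}$$

At a special iteration this condition does not involve $\alpha_k$. By (17) and (20), the step $s_k=-\alpha_kB_k^{-1}g_k$ satisfies

$$s_k=(A_k\Delta w_k-\alpha_kG_k^{-1}a_k,\ \Delta w_k),\qquad\delta_k=\alpha_kG_k^{-1}[a_k]+\frac{S_k[\Delta w_k]}{\alpha_k}.\tag{21}$$

Equation (20) is implicit, because $B_k$ depends on $z_k$ through $y_{k-1}$. The delay of $N$ iterations in Stage 1 ensures that $a_k$ and $\Delta w_k$ are known before it is solved.

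**Lemma 4.3.** *If $\kappa$ and then $\varepsilon_0$ are small enough, (20) can be satisfied for all $k$, every cycle is finite, and $\alpha_k\le1$. Moreover,*
$$1\le\|g_k\|\le5,\qquad\|s_k\|\asymp h_k,\qquad\|y_k\|\lesssim h_k,\qquad\delta_k\lesssim h_k^2,$$
*and in each cycle*
$$\|z_k\|\le\varepsilon^{1/12},\qquad\|p_k\|\lesssim\varepsilon^{1/6},\qquad\sum_{k\text{ in the cycle}}\delta_k=O_\kappa(\varepsilon^{1/2}).$$

*Proof.* We use induction on $k$. Suppose that, for all $r\le k$, equation (20) holds and

$$\|z_r\|\le1,\qquad\|A_r\|\le1,\qquad\|s_r\|\le4h_r,\qquad\|z_r-z_{r-1}\|\le h_{r-1}\ \ (r\ge1).\tag{22}$$

For $k=0$, equation (20) is explicit and these bounds hold. Call $z_{k+1}$ a *candidate* if $\|z_{k+1}-z_k\|\le h_k$.

The estimates below concern iterations $r\le k$ and the matrices they produce. When iteration $k$ is ordinary, they hold for every candidate. We write $h$ for the current scale. Both $h$ and $\varepsilon$ change by bounded factors between consecutive indices.

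*(a) General estimates.* By (22), we have $1\le\|g_r\|\le5$ and $\|y_r\|\le9h_r$. Also $\|s_r\|\ge\rho h_r/2$. Hence (9) holds with $m=1$ and $M=O(1)$. At an ordinary iteration, with $\beta_r=\alpha_r/\delta_r$,

$$B_{r+1}=B_r-\beta_rg_rg_r^T+O(\varepsilon).\tag{23}$$

Evaluating $B_{r+1}$ at $(A_rw,w)$ and at $s_r$ gives
$$S_{r+1}\preceq S_r+O(\varepsilon)I,\qquad S_{r+1}[\Delta w_r]\le\varepsilon s_r^Ty_r^*\lesssim\varepsilon h^2.$$

At a special iteration, $S_{r+1}=S_r$. Indeed, moving along $s_r$ changes only $p$ and leaves the form $\tilde B_r$ unchanged. Such a move can annihilate the last term of (3), so the claim follows from (7).

We next show that

$$S_r[w]\asymp\varepsilon\|w\|^2\qquad(r\le k+1).\tag{24}$$

The lower bound follows from Lemma 3.2. If fewer than 32 ordinary iterations precede $r$, the upper bound follows from $S_0=\varepsilon_0I$.

Otherwise consider the last 32 of them, during which the scale changes at most once. The form $S_r$ is $O(\varepsilon h^2)$ on each of their increments $\Delta w$. By (19), a sum of 16 consecutive increments has the form $-(h'+h'')(v_j+\zeta_j)$, where $h',h''$ are the scales at its ends and $\|\zeta_j\|\le0.08$. Thus $S_r[v_j+\zeta_j]\lesssim\varepsilon$ for 16 consecutive values of $j$. The matrix with these 16 columns has least singular value at least $1-4(0.08)>1/2$. This proves (24).

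By (21) and (24), every ordinary iteration has $\beta_r\lesssim\kappa^2h^{2/3}$. If in addition $G_r^{-1}[a_r]\lesssim h^{-2/3}$, then

$$\beta_r\asymp\kappa^2h^{2/3},\qquad\delta_r\asymp\kappa^{-1}\varepsilon^{1/2}h^{2/3}.\tag{25}$$

Finally, let $r',\dots,r-1$ be ordinary iterations of one cycle. Evaluating $B_r$ at $(A_{r'}w,w)$ and using (17), (23) and (24), we obtain

$$\|G_r^{1/2}(A_r-A_{r'})\|^2\lesssim(r-r')\varepsilon.\tag{26}$$

*(b) Stage 1.* Suppose that the matrices $G_*,A_*$ at the start of the cycle satisfy

$$\|G_*-ee^T-\Lambda e'e'^T\|\le10^{-2},\qquad\|A_*^Te\|\le\varepsilon^{1/4},\qquad\|A_*\|\le2\varepsilon^{1/4}\tag{27}$$

for some $\Lambda\in[1/2,1]$. This holds in cycle 0, and part (d) carries it to the next cycle. In the basis $(e,e')$, the initial coefficients in (18) are
$$X=\frac{G_{22}+G_{12}}{20},\qquad Y=\frac{G_{22}-4G_{12}}5,\qquad Z=G_{11}-X-Y\in[0.73,0.895].$$

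Put $\bar X=10^{-4}h^{2/3}$. We claim that every level is entered with

$$2\bar X\le X\le h^{2/3},\qquad2\bar X\le Y\le\tfrac12h^{2/3}.\tag{28}$$

This is true at level 0. Since $|\theta_j|=4h^2$ and $h\gtrsim\varepsilon^{1/6}$, the error term in (23) changes each coefficient by
$$O(\varepsilon h^{-4})=O(\varepsilon^{2/9}h^{2/3}).$$
While $X\ge\bar X/2$ and $Y,Z>0$, we have $G^{-1}[q_j]\le1/X\lesssim h^{-2/3}$. By (25), each iteration then lowers $X$ by an amount $\asymp\kappa^2h^{2/3}$.

Consequently the level has $O(\kappa^{-2})$ iterations and changes $Y$ and $Z$ by $o(h^{2/3})$. For small $\kappa$, it ends with $\bar X/2\le X\le\bar X$. The identity
$$q_jq_j^T=12\,q_{j+1}q_{j+1}^T+64\,q_{j+2}q_{j+2}^T-75\,ee^T$$
shows that passing to the next level replaces $(X,Y,Z)$ by $(Y+12X,\ 64X,\ Z-75X)$. This reproduces (28). The total loss of $Z$ at these changes is less than $0.021$, so $Z\in[0.7,0.9]$ throughout.

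Using $e'=(q_j-e)/\theta_j$, we conclude that throughout Stage 1 and at the start of Stage 2,

$$G_r^{-1}[a_r]\lesssim h^{-2/3},\qquad G_r^{-1}[e]\le2,\qquad\|G_r^{-1}\|\lesssim h^{-14/3}.\tag{29}$$

Apply (26) to single iterations and sum over the levels. The stage has $O_\kappa(\log(1/\varepsilon))$ iterations, so

$$\|A_r\|\le2\varepsilon^{1/4}+O_\kappa(\varepsilon^{1/2}h^{-7/3})=O_\kappa(\varepsilon^{1/9}),\qquad(A_r-A_*)^Te=o(\varepsilon^{1/4}).\tag{30}$$

By (29), $\|G_r^{-1}a_r\|\lesssim h^{-8/3}$. Hence (21) gives, in Stage 1,

$$\|p_{r+1}-p_r\|=O_\kappa(\varepsilon^{1/4}h+\varepsilon^{1/2}h^{-4/3})=o(h).\tag{31}$$

*(c) Stage 2.* Let $r$ be special, so that $h\asymp\varepsilon^{1/6}$. By (18), $G_r^{-1}q_J$ is a positive multiple of
$$\tfrac5{16}Ye+\theta_J^{-1}\big(Z+\tfrac54Y\big)e'.$$
Thus $s_r=(\|s_r\|\hat s,0)$, where

$$\hat s=-\operatorname{sgn}(\theta_J)e'+O(h^2),\qquad q_J^T\hat s=O(h^2),\qquad\delta_r=O(h^3).\tag{32}$$

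By (21) and the Cauchy–Schwarz inequality,
$$\frac{\alpha_r}{\delta_r}=\frac1{G_r^{-1}[q_J]}\le\frac{G_r[e']}{\theta_J^2}=X+\frac Y{16}=o(1).$$
In particular, $\alpha_r<1$.

Put $\Delta z=z_{r+1}-z_r$. Then $y_r=(0,\Delta z)$ is orthogonal to $s_r$. By (20) and (30), $t_r=\|g_r\|^\mu=1+o(1)$. Therefore

$$G_{r+1}=G_r-\frac{\alpha_r}{\delta_r}q_Jq_J^T+t_r\hat s\hat s^T=Zee^T+e'e'^T+o(1).\tag{33}$$

As in (a), the minimizer of $B_{r+1}[(\cdot,w)]$ is the point $p\in A_rw+\mathbb R\hat s$ with $(p,w)\perp y_r^*$. Hence
$$A_{r+1}=(I-\hat s\hat s^T)A_r-\frac{\hat s\,\Delta z^T}{t_r\|s_r\|}.$$
Equation (20) at index $r+1$ is therefore the linear equation
$$\Delta z=(q_J^T\hat s)\Big(A_r^T\hat s+\frac{\Delta z}{t_r\|s_r\|}\Big)-\frac{S_r\Delta w_{r+1}}{\alpha_{r+1}}.$$
The coefficient of $\Delta z$ on the right is $O(h)$. So there is a unique solution, and
$$\|\Delta z\|\lesssim h^2\|A_r\|+\kappa^{-1}\varepsilon^{1/2}h^{-1/3}=O_\kappa(\varepsilon^{4/9}).$$
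It gives a candidate, which we select if $r=k$. Since $\|\Delta z\|/\|s_r\|=O_\kappa(\varepsilon^{5/18})$, (30) and (32) yield

$$A_{r+1}=ee^TA_*+o(\varepsilon^{1/4}).\tag{34}$$

*(d) Stage 3.* This stage has $O(\varepsilon^{-1/4})$ iterations, and over them
$$\sum\beta_r\lesssim\kappa^2\big(1+\varepsilon^{-1/4}2^{-2J'/3}\big)\lesssim\kappa^{4/3}.$$
For small $\kappa$ this sum is at most $0.1$. By (23) and (33), throughout the stage and at its end,
$$G_r=\Lambda_ree^T+e'e'^T+o(1),\qquad\Lambda_r\in[0.6,0.9].$$
In particular, $\|G_r^{-1}\|\le2$. By (26), $A_r$ changes by $O(\varepsilon^{3/8})$ during the stage, so (34) persists. Exchanging $e$ and $e'$ now gives (27) for the next cycle. Also, (21) gives $\|p_{r+1}-p_r\|\lesssim\varepsilon^{1/4}h$ in this stage.

The iteration counts in (b) and (d) show that $\sum h_r^{2/3}=O_\kappa(1)$ within a cycle. This supplies the bound on $\chi_k$ needed in (19).

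*(e) Completing the induction.* If iteration $k$ is special, $z_{k+1}$ was selected in (c). Let it be ordinary. Denote by $\Psi(z_{k+1})$ the right-hand side of (20) at index $k+1$. This is a continuous function on the ball of candidates, and
$$\Psi-z_k=-(A_{k+1}-A_k)^Ta_{k+1}-A_k^T(a_{k+1}-a_k)-\frac{S_{k+1}\Delta w_{k+1}}{\alpha_{k+1}}+\frac{S_k\Delta w_k}{\alpha_k}.$$

The first term is $O(\varepsilon^{1/2}h^{-1/3})$, by (26) and the bound $G_{k+1}^{-1}[a_{k+1}]\lesssim h^{-2/3}$ from (b) and (d). The second is $o(h)$, since $A_k=o(1)$. The last two are $O(\kappa^{-1}\varepsilon^{1/2}h^{-1/3})$ by (24). Because $h\ge\kappa^{-1}\varepsilon^{3/8}$,

$$\kappa^{-1}\varepsilon^{1/2}h^{-1/3}\le\kappa^{1/3}h.\tag{35}$$

For small $\kappa$ and $\varepsilon_0$, the map $\Psi$ thus sends the ball into itself. Brouwer's theorem gives a candidate satisfying (20).

In both cases $\|A_{k+1}\|=O_\kappa(\varepsilon^{1/9})$, so (20) gives $\|z_{k+1}\|\le\varepsilon^{1/12}$. If iteration $k+1$ is ordinary, the estimate of the increment of $p$ in (b) or (d) now applies to it and gives $\|s_{k+1}\|\le4h_{k+1}$. If it is special, this holds by definition. Hence (22) holds at $k+1$.

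The bounds on $\delta_k$ and on its sum follow from (25), (32), (35) and $\sum h_r^{2/3}=O_\kappa(1)$.

*(f) The bound on $p_k$.* By (31) and (d), the ordinary iterations of a cycle move $p$ through a total distance $O_\kappa(\varepsilon^{1/4})=o(\varepsilon^{1/6})$. The special iteration moves it by
$$-\operatorname{sgn}(\theta_J)\|s_r\|e'+o(\varepsilon^{1/6}),\qquad\tfrac\rho4\varepsilon^{1/6}\le\|s_r\|\le\varepsilon^{1/6}.$$
Suppose that $|e'^Tp|\le2\varepsilon_i^{1/6}$ at the start of cycle $i$. Cycle $i+2$ has the same $e'$. By the choice of $J$, it starts with
$$|e'^Tp|\le\big(2-\rho/4+o(1)\big)\varepsilon_i^{1/6}\le2\nu\varepsilon_i^{1/6}\le2\varepsilon_{i+2}^{1/6}.$$
The supposition holds for $i=0,1$. So both coordinates of $p$ are $O(\varepsilon^{1/6})$ in every cycle. ∎

Now fix all the constants, and define
$$f_0=0,\qquad f_{k+1}=f_k-\delta_k.$$
Since $\Sigma<\infty$, the sequence $(x_k,f_k,g_k)$ is bounded. From here on, implied constants may depend on all the fixed data.

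**Lemma 4.4.** *These data satisfy (14). Moreover, for all $k,k'$ and all $\lambda\ge1/\rho$,*

$$\|x_k+\lambda s_k-x_{k'}\|\gtrsim\lambda h_k.\tag{36}$$

*Proof.* The space $W$ meets each three-dimensional coordinate subspace only at zero. Hence

$$\|v+w\|\gtrsim\|v\|+\|w\|\tag{37}$$

whenever $w\in W$ and $v$ has at most three nonzero entries. Let $k<k'$ belong to cycles $i\le i'$, and put $D=\|w_{k'}-w_k\|$. By (19) and (37),
$$D\gtrsim\|a_{k'}-a_k\|+|\chi_{k'}-\chi_k|+\|\xi_{i'}-\xi_i\|.$$

Suppose first that $i=i'$, and let $H=\sum_{k\le r<k'}h_r$. If $k$ is special and $k'=k+1$, then $\|x_{k'}-x_k\|\asymp H$. In every other case $\chi_{k'}-\chi_k\ge H/2$, so $D\asymp\|x_{k'}-x_k\|\asymp H$. Any two of $g_k,\dots,g_{k'}$ differ by $O(H)$. For $j\in\{k,k'\}$,
$$f_{k'}-f_k-g_j^T(x_{k'}-x_k)=\sum_{k\le r<k'}(g_r-g_j)^Ts_r=O(H^2).$$
This proves (14) in both orders.

Suppose next that $i<i'$. By (16), $\sum_{i\le j\le i'}\varepsilon_j^{1/2}\lesssim D^6$. Since $D$ is bounded, Lemma 4.3 gives
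$$|f_{k'}-f_k|+\|p_k\|+\|p_{k'}\|\lesssim D^2,\qquad\|a_{k'}-a_k\|+\|z_k\|+\|z_{k'}\|\lesssim D.$$
Again (14) follows. The two cases also show that

$$\|p_{k'}-p_k\|\lesssim\|w_{k'}-w_k\|,\tag{38}$$

unless $x_k$ and $x_{k'}$ are the two ends of a special step.

We turn to (36), with $k'$ arbitrary. If $k$ is ordinary, the $w$-component of $x_k+\lambda s_k-x_{k'}$ differs by an element of $W$ from
$$-(\lambda-1)h_kv_{\pi(k)}+\lambda h_{k+1}v_{\pi(k)+1}-h_{k'}v_{\pi(k')}.$$
The first two terms occupy different coordinates, and the third can affect only one of them. So (37) gives (36).

If $k$ is special, (36) is immediate for $k'\in\{k,k+1\}$. For other $k'$, (38) gives
$$\lambda\|s_k\|\le\|p_k+\lambda(p_{k+1}-p_k)-p_{k'}\|+\|p_{k'}-p_k\|\lesssim\|x_k+\lambda s_k-x_{k'}\|,$$
because the $w$-component of the last vector is $w_k-w_{k'}$. ∎

We can now prove the main result of this section.

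**Theorem 4.5.** *Let $\{l_k\}\subset(0,1]$ be nonincreasing with $\sum l_k^{3/4}<\infty$. There are a coercive $f:\mathbb R^{18}\to\mathbb R$ with globally Lipschitz gradient, a point $x_0$, a positive diagonal matrix $B_0$ and parameters $\tau_k\in(0,1]$, with $\tau_k\ge l_k$ for all large $k$, such that Algorithm N-MBFGS has*
$$\|g_k\|\ge1\qquad\text{for every }k.$$

*Proof.* Cycle $i$ starts at an index at least $k_i$, and its parameters are at least $\varepsilon_i\ge l_{k_i}$. Only finitely many of the original $l_k$ were changed, so the requirement on $\tau_k$ holds.

Apply Lemma 4.1 to the constructed data. It remains to choose $P$ so that the line search returns the prescribed steps. Each of these steps satisfies (4), since $f_{k+1}=f_k-\delta_k$ and $f_k\le C_k$.

By (5),
$$C_{k+1}-f_{k+1}\le\eta_{\max}(C_k-f_k+\delta_k).$$
Changes of scale are by a factor of two and are at least $N$ iterations apart. Hence $h_r\le2^{1+(k-r)/N}h_k$ for $r<k$. By the choice of $N$,
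$$C_k-f_k\lesssim\sum_{r<k}\eta_{\max}^{k-r}h_r^2\lesssim h_k^2.$$

Combining this with (15), (36) and Lemma 4.3, we get
$$f(x_k+\lambda s_k)-C_k\ge(K_1P-K_2)\lambda^2h_k^2\qquad(\lambda\ge1/\rho).$$
The constants $K_1,K_2>0$ do not depend on $k$, $\lambda$ or $P$. Take $P>K_2/K_1$. Then every trial step longer than $s_k$ is rejected, and by induction the algorithm generates the constructed sequence. ∎

**Corollary 4.6.** *Fix $\bar C,\mu,\sigma,\rho$ and $\{\eta_k\}$. Call the sequences in H3 safe if $\liminf\|g_k\|=0$ for every infinite run that satisfies H1–H3, in every dimension and from every $x_0$ and $B_0$.*

*(i) If $\{u_k\}$ is bounded, the sequences are safe if and only if $\sum l_k^{3/4}=\infty$.*

*(ii) If $\inf l_k>0$, they are safe if and only if $\sum1/u_k=\infty$.*

*Proof.* In each case (13) reduces to the stated condition, so Theorem 3.5 gives sufficiency. Necessity follows from Theorems 4.5 and 4.2, respectively. ∎

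**Remark 4.7.** Let $4/3<a\le2$. By Theorem 3.5(ii), the schedule $\tau_k=(k+1)^{-a}$ always gives $\liminf\|g_k\|=0$ under H1 and H2. By Theorem 4.5, a schedule that eventually lies between this one and $1$ can fail.

## 5. Conclusions

The convergence theorem of [2] extends to bounded scaling parameters with a nonincreasing lower safeguard $l_k$ exactly when $\sum l_k^{3/4}=\infty$. With a fixed positive lower bound, it extends to a nondecreasing upper safeguard $u_k$ exactly when $\sum1/u_k=\infty$. Neither threshold depends on the shift constants, the backtracking constants or the nonmonotone weights.

We have not proved that (13) is necessary when $l_k\to0$ and $u_k\to\infty$ simultaneously. In Theorem 4.5 the scaling parameters are constructed for the example and do not come from (6). We also do not know whether the exponent $3/4$ remains sharp in dimensions below 18 or for smoother functions.
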